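# POLYNOMIAL CERTIFICATES FOR A BANG-BANG TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality can be certified by a solution of the Hamilton–Jacobi inequality. We ask how smooth such a certificate can be, and how accurate a polynomial one can be, when the optimal trajectory is bang-bang. We consider analytic problems in which the state constraint is inactive, the subproblem of moving the switching times is normal, and the strict bang-bang Legendre condition holds at one switching. Then no exact certificate is $C^2$. A polynomial certificate of degree $d$ bounded by $e^L$, with $\log d\le L\le d$, underestimates the optimal cost by at least $c(dL)^{-2}$. If the graphs of the admissible trajectories cover an open set, the error is at least $cd^{-4}$, whatever the size of the polynomial. A scalar problem attains both orders, the first for $L\ge 3\log d$. Under rank conditions which allow the switching to be moved, the error is at least $cd^{-2}$. This is the exact order if, in addition, the optimum is unique and satisfies the second order sufficient conditions of Agrachev, Stefani, and Zezza. The lower bounds apply to sum-of-squares certificates.

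**Key words.** optimal control, bang-bang controls, Hamilton–Jacobi inequality, verification function, polynomial approximation, sums of squares

**AMS subject classifications.** Primary, 49K15; Secondary, 41A17, 90C23

## 1. Introduction

A solution of the Hamilton–Jacobi inequality gives a lower bound for the cost of every admissible trajectory. We call it a *certificate*, and we call it *exact* when the bound is the optimal cost. Agrachev, Stefani, and Zezza [ASZ02] prove the strong local optimality of a bang-bang extremal by building a field of extremals, whose action yields a local exact certificate. Its gradient is Lipschitz, while its Hessian jumps across the switching surfaces. The same jumps occur in the Riccati approach [OM12].

A certificate only has to satisfy an inequality. It is therefore far from unique, and the singularities of one certificate say nothing about the others. We ask whether the jumps can be avoided and, if not, how much accuracy is lost by avoiding them. The question has a practical side. For relaxed problems, smooth certificates approach the optimal cost [Vin93], and the moment–sum-of-squares hierarchy [LHPT08, CDH16] searches for them among polynomials of increasing degree $d$.

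We show that a single switching is an obstruction. Suppose that the data are analytic, the state constraint is inactive, the finite-dimensional subproblem of [ASZ02] is normal, and one switching satisfies the strict Legendre condition. Then there is no exact $C^2$ certificate, and there is a trade-off between accuracy, degree, and size: a polynomial bounded by $e^L$, with $\log d\le L\le d$, has error at least $c(dL)^{-2}$. These bounds hold for each such problem, not only in the worst case. An example shows that very large polynomials can indeed reach the order $d^{-4}$. Under rank conditions on the variations of the switching times, size does not help and the error is at least $cd^{-2}$.

The method is to push the certificate down to a finite-dimensional problem. We replace one switching by three, separated by two short arcs of durations $b$ and $s$, and restore the end point constraints by moving the switching times and the initial point. To leading order the cost increases by $\kappa sb$, where $\kappa$ is the Poisson bracket in the Legendre condition. An exact certificate would split this increase as $bf_++sf_-$ plus a remainder, with $f_\pm$ and the remainder nonnegative *even for negative durations*. Differentiable functions cannot do this, and potential theory tells us how nearly polynomials can.

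Later extensions of [ASZ02], such as [PS11, AM26], also use nonsmooth fields. For Tonelli Hamiltonians, Bernard [Ber07] constructed $C^{1,1}$ critical subsolutions and gave an example with no $C^2$ one; there the obstruction is not a switching. For the hierarchy, Korda, Henrion, and Jones [KHJ17] proved that the error in the value function is $O(1/\log\log d)$ under a regularity assumption. Schlosser, Tacchi, and Lazarev [STL24] obtained $O(1/\log d)$ in general and a power of $d$ under regularity assumptions. These are upper bounds.

The published lower bounds that we know concern particular static problems; see [Ste96, BS24, HS26]. The closest is that of Baldi and Slot [BS24], who quantify the classical fact that a product of two constraints need not belong to their quadratic module. Lemma 3.2 below is the local form of that fact, and the use of Markov-type inequalities for such bounds goes back to Stengle [Ste96]. Our contribution is to find this obstruction inside a bang-bang switching and to determine what it costs.

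## 2. Statement of the results

Let $X_1,\dots,X_m$ be real analytic vector fields on $\mathbb R^n$, and let $X_i^0,c_0,c_T$ be real analytic functions. Let $N_0=\{\Phi_0=0\}$ and $N_T=\{\Phi_T=0\}$, where $\Phi_0,\Phi_T$ are analytic maps; a map with no components describes a free end point. Let $B\subset\mathbb R^n$ be compact and let $\Delta$ be the unit simplex of $\mathbb R^m$. We consider the problem

$$\text{(P)}\qquad \text{Minimize}\quad J:=c_0(\xi(0))+c_T(\xi(T))+\int_0^T\sum_i u_i(t)X_i^0(\xi(t))\,dt$$

subject to

$$\dot\xi=\sum_i u_iX_i(\xi),\quad u(t)\in\Delta,\quad \xi(t)\in B,\quad \xi(0)\in N_0,\quad \xi(T)\in N_T .$$

We are given an optimal pair $(\hat\xi,\hat u)$ with cost $J^*$ and end points $x_0,x_T$. We assume that $\hat\xi$ lies in the interior of $B$ and that $\hat u$ is bang-bang, with switching times

$$0=t_0<t_1<\dots<t_r<t_{r+1}=T,\qquad r\ge1 .$$

The vector field used on $(t_{j-1},t_j)$ is denoted by $h_j$.

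Let $S_T(x,\varepsilon)$ be the point reached from $x$ when each switching time $t_j$ is replaced by $t_j+\varepsilon_j$. The *subproblem* is the restriction of (P) to these trajectories.

ASSUMPTION 2.1 (normal subproblem). *The map $(x,\varepsilon)\mapsto\big(\Phi_0(x),\Phi_T(S_T(x,\varepsilon))\big)$ is a submersion at $(x_0,0)$.*

This holds automatically when one end point is free and the constraint on the other is regular. A multiplier of the Pontryagin maximum principle (PMP) is also a Lagrange multiplier of the subproblem, so it is normal and unique. Thus we have an adjoint covector $\hat\lambda$ for the Hamiltonians $H_i=\langle\lambda,X_i\rangle-X_i^0$, and row vectors $\mu_0,\mu_T$ with

$$\hat\lambda(0)=d(c_0+\mu_0\Phi_0)(x_0),\qquad \hat\lambda(T)=-d(c_T+\mu_T\Phi_T)(x_T).\tag{2.1}$$

Fix $k\in\{1,\dots,r\}$. The subscripts $-$ and $+$ stand for the values of $i$ in use just before and just after $t_k$.

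ASSUMPTION 2.2 (strict bang-bang Legendre condition at one switching).

$$\kappa:=\{H_-,H_+\}(\hat\lambda(t_k))=\Big(\langle\hat\lambda(t_k),[X_-,X_+]\rangle+X_+X_-^0-X_-X_+^0\Big)(\hat\xi(t_k))>0 .$$

Both assumptions are in force throughout. The letters $c,C$ denote positive constants which depend only on the problem and on $k$, and may change from line to line.

### 2.1. Certificates

Write $y=(t,x)$, $\mathcal D=[0,T]\times B$, $y_*=(t_k,\hat\xi(t_k))$, and $Y_i=\partial_t+X_i$. A *certificate* is a function $\phi$, of class $C^1$ near $\mathcal D$, such that

$$F_i:=Y_i\phi+X_i^0\ge0\ \text{ on }\mathcal D\quad(i=1,\dots,m),\qquad \phi(T,\cdot)\le c_T\ \text{ on }N_T\cap B .$$

Its *level* is $\gamma=\min_{N_0\cap B}\big(c_0+\phi(0,\cdot)\big)$. For every admissible pair,

$$J-\gamma=\big[c_0(\xi(0))+\phi(0,\xi(0))-\gamma\big]+\int_0^T\sum_iu_iF_i\,dt+\big[c_T(\xi(T))-\phi(T,\xi(T))\big].\tag{2.2}$$

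All three terms are nonnegative, so the *gap* $g=J^*-\gamma$ is nonnegative. The certificate is exact if $g=0$.

Let $G(d)$ be the infimum of the gaps of polynomial certificates of degree at most $d$. Let $G(d,L)$ be the same infimum under the restriction $\sup_{\mathcal D}|\phi|\le e^L$.

### 2.2. Lower bounds

THEOREM 2.3. *No exact certificate is of class $C^2$ near $y_*$.*

THEOREM 2.4. *For $d\ge3$ and $\log d\le L\le d$,*

$$G(d,L)\ge \frac{c}{(dL)^2}.$$

*If the union of the graphs of the admissible trajectories has nonempty interior in $\mathbb R^{1+n}$, then $G(d)\ge c\,d^{-4}$ for all $d\ge1$.*

To state a stronger bound, let $\tau_t$ transport tangent vectors from $\hat\xi(t)$ to $\hat\xi(t_k)$ by the linearized reference flow. Set $v_j=\tau_{t_j}(h_{j+1}-h_j)$ and

$$W^-=\tau_0(T_{x_0}N_0)+\operatorname{span}\{v_j:j<k\},\qquad W^+=\tau_T(T_{x_T}N_T)+\operatorname{span}\{v_j:j>k\}.$$

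The *needle vectors* are the vectors $\tau_t(X_i-h_j)$ with $t\in(t_{j-1},t_j)$ and $j\le k$.

ASSUMPTION 2.5 (movable switching). *We have* (i) $W^+=\mathbb R^n$; (ii) $v_k\in W^-$; (iii) *$W^-$ and the needle vectors span $\mathbb R^n$.*

Condition (i) holds when the final point is free. Condition (ii) says that a displacement of $t_k$ can be compensated, to first order, by the earlier variations. In the terminology of [ASZ02, Remark 2.9], the switching contributes a new variation.

THEOREM 2.6. *If Assumption 2.5 holds, then $G(d)\ge c\,d^{-2}$ for all $d\ge1$.*

For polynomial data, the sum-of-squares programs of [LHPT08, CDH16] return polynomial certificates whose degree is at most proportional to the relaxation order. The bounds on $G(d)$ therefore apply to these programs, whichever Positivstellensatz is used.

### 2.3. Sharpness

We write $a\asymp b$ for $cb\le a\le Cb$.

THEOREM 2.7. *Consider the problem of minimizing $-\int_0^2\xi\,dt$ subject to $|\dot\xi|\le1$ and $\xi(0)=\xi(2)=0$, with $B=[-2,2]$. For large $d$,*

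$$G(d,L)\asymp(dL)^{-2}\quad\text{uniformly for }3\log d\le L\le d,\qquad\text{and}\qquad G(d)\asymp d^{-4}.$$

We say that $\hat\xi$ satisfies the *second order sufficient conditions* if the following hold.

1. The maximum of the $H_i(\hat\lambda(t))$ is attained by exactly two indices at each switching time, and by one index at every other $t\in[0,T]$.
2. The strict Legendre condition holds at every switching.
3. The Hessian of the Lagrangian of the subproblem, that is, the second variation at the switching points, is positive definite on the kernel of the linearized constraints.

By [ASZ02, Theorem 2.6 and section 2.3], a normal extremal with these properties is a strict local minimizer in the $C^0$ topology.

THEOREM 2.8. *Suppose that $(\hat\xi,\hat u)$ is the only optimal pair and satisfies the second order sufficient conditions. Then there is $L_0$ such that $G(d,L_0)\le Cd^{-2}$ for all $d\ge1$. If Assumption 2.5 also holds, then $G(d)\asymp d^{-2}$.*

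Under the first hypothesis of Theorem 2.8, we thus have, for each fixed $a\ge1$ and large $d$,

$$c\,(d\log d)^{-2}\le G(d,a\log d)\le C\,d^{-2},$$

with $c$ depending also on $a$. By Theorem 2.4, a gap of order $d^{-2-\theta}$, with $0<\theta\le2$, requires polynomials of size at least $\exp(cd^{\theta/2})$.

*Remark 2.9.* Consider the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $|u|\le1$, with $x(0)=0$, cost $-x_2(2\pi)$, and $B$ a large ball. The cost equals $-\int_0^{2\pi}u\cos t\,dt$. Hence the optimal control is unique, switches at $\pi/2$ and $3\pi/2$, and satisfies the second order sufficient conditions. Since $v_1=v_2$, Assumption 2.5 holds with $k=2$, and $G(d)\asymp d^{-2}$.

Now fix the final point at $x_T$ and take the zero cost. The same covector satisfies the PMP with $\kappa>0$, but $\phi=0$ is an exact certificate. So Assumption 2.1 cannot be dropped.

*Remark 2.10.* We do not determine the order of $G(d)$ for every problem in which Assumption 2.5 fails. Our upper bounds concern pointwise inequalities; we do not estimate the degree of a sum-of-squares representation of them.

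## 3. The variation of one switching

Let $s,b$ be small. Start from $x$ and follow the reference sequence of vector fields with switching times $t_j+\varepsilon_j$, with one change. Leave $X_-$ at time $t_k+\varepsilon_k-s$, follow $X_+$ for time $b$, follow $X_-$ for time $s$, and then continue with $X_+$. We call the two inserted arcs *short* and the others *long*.

This is a composition of analytic flows. Its end point and its cost therefore make sense for all small complex values of the parameters, although it describes a trajectory only for real parameters with $s,b\ge0$.

LEMMA 3.1. *There are analytic functions $x(s,b)$ and $\varepsilon(s,b)$ for which the end point constraints hold and $(x-x_0,\varepsilon)=O(|sb|)$. The corresponding cost is*

$$J(s,b)=J^*+sb\,K(s,b),\qquad K\text{ analytic},\quad K(0,0)=\kappa .$$

*Proof.* By Assumption 2.1 we can restrict $(x,\varepsilon)$ to an affine subspace through $(x_0,0)$ on which the constraint map has an invertible differential. We then apply the implicit function theorem. When $sb=0$ the short arcs merge with the long ones, so the solution is $(x_0,0)$ and the cost is $J^*$. Hence $x-x_0$, $\varepsilon$, and $J-J^*$ are divisible by $sb$.

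Along this family, $J$ equals the Lagrangian $J+\mu_0\Phi_0+\mu_T\Phi_T$. The Lagrangian is stationary with respect to $(x,\varepsilon)$, so we may compute its term in $sb$ with $(x,\varepsilon)=(x_0,0)$. The variation then interchanges an $X_-$-arc of duration $s$ and the following $X_+$-arc of duration $b$. To leading order, this changes the state by $-sb[X_-,X_+]$ and the running cost by $sb(X_+X_-^0-X_-X_+^0)$. By (2.1) and the adjoint equation, a change $\delta x$ of the state at time $t_k$ changes the Lagrangian by $-\langle\hat\lambda(t_k),\delta x\rangle$. The total is $\kappa sb$. □

Let $y_1,y_2,y_3$ be the space-time points at which the three new switchings occur. With $Y_\pm$ evaluated at $y_*$, and up to errors $O(|s|^2+|b|^2)$,

$$y_1=y_*-sY_-,\qquad y_2=y_*-sY_-+bY_+,\qquad y_3=y_*+bY_+ .\tag{3.1}$$

Given a certificate $\phi$ with gap $g$, let $f_\pm$ be the averages of $F_\pm$ on the short arcs:

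$$f_+(s,b)=\int_0^1F_+(e^{\theta bY_+}y_1)\,d\theta,\qquad f_-(s,b)=\int_0^1F_-(e^{\theta sY_-}y_2)\,d\theta .$$

Then

$$\begin{aligned}bf_+&=\phi(y_2)-\phi(y_1)+\int_0^bX_+^0(e^{\theta Y_+}y_1)\,d\theta,\\ sf_-&=\phi(y_3)-\phi(y_2)+\int_0^sX_-^0(e^{\theta Y_-}y_2)\,d\theta .\end{aligned}\tag{3.2}$$

Identity (2.2) is a telescoping sum, so it remains valid for arcs of negative duration. For small real $s,b$, all the arcs lie in $\mathcal D$, the long arcs have positive duration, and the end point constraints hold. Dropping the contributions of the long arcs and of the end points, we obtain

$$f_+\ge0,\qquad f_-\ge0,\qquad bf_++sf_-\le g+sb\,K(s,b).\tag{3.3}$$

These inequalities hold for $s,b$ *of either sign*, in a neighborhood of the origin which does not depend on $\phi$.

LEMMA 3.2. *There are no nonnegative functions $f_\pm$, defined near $0\in\mathbb R^2$ and differentiable at $0$, such that $bf_++sf_-\le\kappa sb+o(s^2+b^2)$.*

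*Proof.* Taking $s=0$ and $b\downarrow0$ gives $f_+(0)=0$. Similarly, $f_-(0)=0$. The origin is then a minimum point of both functions, so their differentials vanish there. Hence $0\le\kappa sb+o(s^2+b^2)$, which fails for $s=-b$. □

*Proof of Theorem 2.3.* If $\phi$ is $C^2$ near $y_*$, then $f_\pm$ are $C^1$ near $0$. If also $g=0$, then (3.3) contradicts Lemma 3.2. □

For polynomial $\phi$, the functions $f_\pm$ are holomorphic in a fixed complex neighborhood of the origin. The next lemma turns bounds on them into bounds on the gap.

LEMMA 3.3. *For every $A>0$ there is $c_A>0$ with the following property. If $0<\delta\le c_A$ and a polynomial certificate satisfies*

$$|bf_+|,\ |sf_-|\le A\delta^2\qquad\text{for all complex }|s|,|b|\le\delta,$$

*then $g\ge c_A\delta^2$.*

*Proof.* Otherwise there is a sequence of such certificates with $\delta\to0$ and $g/\delta^2\to0$. By the maximum modulus principle, $|f_\pm|\le A\delta$ on the bidisc of radius $\delta$. By Montel's theorem, the functions $\delta^{-1}f_\pm(\delta s,\delta b)$ converge along a subsequence to holomorphic functions on the open unit bidisc. Dividing (3.3) by $\delta^2$, we see that the limits are nonnegative at real points and satisfy $bf_++sf_-\le\kappa sb$. This contradicts Lemma 3.2. □

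## 4. Proof of the lower bounds

### 4.1. Complex estimates

We use two classical facts; see [Ran95].

The first is the Bernstein–Walsh inequality, applied in each variable. If a polynomial $\phi$ of degree at most $d$ is bounded by $M$ on $[-\rho,\rho]^N$, then

$$|\phi(z)|\le M\exp\Big(\frac d\rho\sum_j|z_j|\Big),\qquad z\in\mathbb C^N .\tag{4.1}$$

The second is the two-constant theorem on the upper and lower half-discs. If $f$ is holomorphic near the closed unit disc, $|f|\le M$ on $[-1,1]$, and $|f|\le Me^{a}$ on the disc, where $a\ge0$, then

$$|f(\zeta)|\le Me^{Ca|\zeta|},\qquad|\zeta|\le1/2 .\tag{4.2}$$

Indeed, the harmonic measure of the semicircle is $\frac2\pi\big|\arg\frac{1+\zeta}{1-\zeta}\big|\le C|\zeta|$.

LEMMA 4.1. *Let $f$ be holomorphic near the closed unit polydisc of $\mathbb C^N$, and let $L\ge1$ and $A,\epsilon>0$. Suppose that $|f|\le\epsilon e^{AL}$ on the polydisc and that*

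$$|f(\zeta)|\le\epsilon\prod_j(1+L|\zeta_j|)^2\qquad\text{on }[-1,1]^N .$$

*Then $|f(\zeta)|\le C(A,N)\,\epsilon$ whenever all $|\zeta_j|\le1/(2L)$.*

*Proof.* Put $\tilde f=f\prod_j\big(\sin(L\zeta_j)/(L\zeta_j)\big)^2$. Then $|\tilde f|\le4^N\epsilon$ on the real cube and $|\tilde f|\le\epsilon e^{(A+2N)L}$ on the polydisc. Apply (4.2) to one variable at a time. Each application replaces $[-1,1]$ by the disc of radius $1/(2L)$ and multiplies the bound by a constant. Finally, $|\sin w/w|\ge1/2$ for $|w|\le1/2$. □

### 4.2. Proof of Theorem 2.4

Let $\phi$ be a certificate of degree at most $d$ with $|\phi|\le e^L$ on $\mathcal D$. We may assume that $g\le(dL)^{-2}$.

The set $\mathcal D$ contains a cube centered at $y_*$. By (4.1), (3.1), and (3.2), there is a fixed small $\rho>0$ such that $bf_+$ and $sf_-$ are holomorphic and bounded by $e^{CL}$ for $|s|,|b|\le\rho L/d$.

For real $s,b\ge0$, both functions are nonnegative, and by (3.3) their sum is at most $g+Csb$. Substitute

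$$s=\frac{\rho L}{d}\,\zeta_1^2,\qquad b=\frac{\rho L}{d}\,\zeta_2^2 .$$

For $\zeta\in[-1,1]^2$, both functions are then bounded by

$$g+C\frac{L^2}{d^2}\zeta_1^2\zeta_2^2\le\frac{C}{(dL)^2}(1+L|\zeta_1|)^2(1+L|\zeta_2|)^2 .$$

Since $L\ge\log d$, we have $(dL)^{-2}\ge e^{-4L}$. So Lemma 4.1 applies with $\epsilon=C(dL)^{-2}$ and a fixed $A$. It gives

$$|bf_+|,\ |sf_-|\le \frac{C}{(dL)^2}\qquad\text{for complex }|s|,|b|\le\delta:=\frac{\rho}{4dL}.$$

Lemma 3.3 yields $g\ge c(dL)^{-2}$ for $d\ge d_0$. Smaller degrees follow from $G(d,L)\ge G(d_0,d_0)>0$.

For the second statement, let $\phi$ be a certificate of degree at most $d$ with $g\le1$. Along any admissible trajectory,

$$\gamma-c_0(\xi(0))-\int_0^t\sum_iu_iX_i^0\le\phi(t,\xi(t))\le c_T(\xi(T))+\int_t^T\sum_iu_iX_i^0 .\tag{4.3}$$

Thus $|\phi|\le C$ on a fixed cube. By (4.1), $|\phi|\le e^{C_1d}$ on $\mathcal D$ for some integer $C_1\ge3$. Therefore $g\ge G(C_1d,C_1d)\ge cd^{-4}$. □

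### 4.3. Proof of Theorem 2.6

We squeeze $\phi$ between two smooth barriers which do not depend on it. Assume that $g\le d^{-2}$.

*The upper barrier.* Start from $y$ near $y_*$, follow $X_+$, and continue with the reference sequence of fields. By (i) and the implicit function theorem, the later switching times can be chosen as smooth functions of $y$ so that the trajectory ends on $N_T$. They take their reference values when $y$ lies on the outgoing reference arc. Let $U(y)$ be the cost of this trajectory, including $c_T$. As in (4.3),

$$\phi\le U\ \text{ near }y_*,\qquad (Y_+U+X_+^0)(y_*)=0 .$$

*The lower barrier.* By (iii), we can choose $q=n-\dim W^-$ needle vectors, at distinct times, which span a complement of $W^-$. Consider the trajectories which start on $N_0$, contain these needles with lengths $\sigma_1,\dots,\sigma_q$, and follow their last field $X_-$ until a time $t$ near $t_k$. Let the initial point and the earlier switching times vary in a submanifold whose tangent space is mapped isomorphically onto $W^-$.

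The final space-time point is a smooth function of all these parameters, also for negative $\sigma_j$, and this function is a local diffeomorphism. So $\sigma$ and the cost, including $c_0$, are smooth functions of $y$ near $y_*$. Let $U^-$ be $J^*$ minus this cost. On the set $\{\sigma\ge0\}$ we have

$$\phi\ge U^--g,\qquad U^-\le U .$$

The first inequality follows as in (4.3). The second follows from the optimality of $\hat\xi$, and it is an equality at $y_*$. Hence $dU(y_*)=dU^-(y_*)$ on the tangent space of $\{\sigma=0\}$, which is

$$E=\mathbb R\,Y_-(y_*)+\{0\}\times W^- .$$

By (ii), $E$ also contains $Y_+(y_*)$. Along the incoming reference arc, $Y_-U^-+X_-^0=0$. If $U_1$ denotes the first order Taylor polynomial of $U$ at $y_*$, we conclude that

$$(Y_\pm U_1+X_\pm^0)(y_*)=0 .\tag{4.4}$$

*A complex bound.* Choose affine coordinates $(z,w)$ centered at $y_*$ with $dw=d\sigma(y_*)$, so that $E=\{w=0\}$. For $\zeta=(z,\eta)$, with $\eta\in\mathbb C^q$, define

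$$\Psi(\zeta)=(z,w),\qquad w_j=\eta_j^2+C_2\Big(\sum_lz_l^2+\sum_l\eta_l^2\Big).$$

We have $\sigma_j\ge w_j-C(|z|^2+|w|^2)$ at real points. So, for $C_2$ large, $\Psi$ maps a small real cube into $\{\sigma\ge0\}$. On that cube, both $(U-U^-)\circ\Psi$ and $(U-U_1)\circ\Psi$ are $O(|\zeta|^2)$. Setting $\psi=\phi-U_1$, we obtain there

$$|\psi\circ\Psi(\zeta)|\le g+C|\zeta|^2\le Cd^{-2}\prod_j(1+d|\zeta_j|)^2 .$$

The function $\psi\circ\Psi$ is a polynomial of degree at most $2d$. After a fixed rescaling, (4.1) and Lemma 4.1 with $L=d$ give $|\psi\circ\Psi|\le Cd^{-2}$ for complex $|\zeta|\le c/d$.

For given $(z,w)$, the equations defining $\Psi$ form an invertible linear system in the $\eta_j^2$. Hence, for a fixed small $c_1$,

$$|\psi|\le Cd^{-2}\qquad\text{on the complex set }\{|z|\le c_1/d,\ |w|\le c_1^2/d^2\}.$$

*Conclusion.* Let $\delta=c_2/d$, with $c_2$ small. By (3.1) and $Y_\pm(y_*)\in E$, the points $y_1,y_2,y_3$ lie in this set whenever $|s|,|b|\le\delta$. By (3.2),

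$$bf_+=\psi(y_2)-\psi(y_1)+\int_0^b(Y_+U_1+X_+^0)(e^{\theta Y_+}y_1)\,d\theta .$$

The integrand is $O(1/d)$ by (4.4), so $|bf_+|\le Cd^{-2}$. The same argument applies to $sf_-$. Lemma 3.3 gives $g\ge cd^{-2}$ for large $d$, and monotonicity of $G$ covers the remaining degrees. □

## 5. Proof of the upper bounds

Let $\mathsf T_N$ and $\mathsf U_N$ be the Chebyshev polynomials of the first and second kind. For odd $N$, we use the Jackson-type kernel

$$\omega_N(p)=a_N\big(\mathsf T_N(p/2)/p\big)^4,\qquad\int_{-2}^2\omega_N=1 .$$

It is an even nonnegative polynomial of degree $4(N-1)$. From $|\mathsf T_N(\sin\varphi)|=|\sin N\varphi|$ we obtain $a_N\asymp N^{-3}$ and

$$\omega_N\ge cN\ \text{ on }[-1/N,1/N],\qquad\int_{-2}^2p^2\omega_N(p)\,dp\le CN^{-2}.\tag{5.1}$$

### 5.1. Proof of Theorem 2.7

Here $X_1=1$, $X_2=-1$, and $X_1^0=X_2^0=-x$. The optimal trajectory is $\hat\xi(t)=1-|t-1|$, with $\hat\lambda(t)=1-t$ and $\kappa=2$. The subproblem is normal, and the admissible graphs fill a square. So the lower bounds follow from Theorem 2.4.

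*Reduction.* Use the coordinates $p=(t+x)/2-1$ and $q=(t-x)/2$. Then $Y_1=\partial_p$, $Y_2=\partial_q$, $x=p-q+1$, and $|p|,|q|\le2$ on $\mathcal D$. The optimal graph runs from $(-1,0)$ through $(0,0)$ to $(0,1)$. Look for $\phi$ in the form

$$\phi=\tfrac12(p^2-q^2)-pq+p+q+2\psi(p,q)+\text{const},$$

with the constant chosen so that $\phi$ vanishes at the final point. Then $F_1=2\psi_p$ and $F_2=2(\psi_q-p)$. Thus $\phi$ is a certificate if

$$\psi_p\ge0,\qquad\psi_q\ge p\qquad\text{on }[-2,2]^2,\tag{5.2}$$

and its gap is $g=2\big(\psi(0,1)-\psi(-1,0)\big)$.

*Compression of the square.* Suppose that a polynomial $w$ satisfies

$$0\le w\le1\ \text{ on }[-2,0],\qquad w\ge1\ \text{ on }[0,2],\qquad\int_{-2}^0w\le\epsilon .\tag{5.3}$$

Put $P(p)=\int_0^pw$ and $Q(q)=-P(-q)$. On $[-2,2]$ both functions are nondecreasing, with $P(p)\ge p$ and $Q(q)\le q$. Moreover $-\epsilon\le P(-1)\le0\le Q(1)\le\epsilon$. Define

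$$\psi=qP+\epsilon P+\epsilon^{-1}\big(P^3+(P+Q)^3\big).$$

Then

$$\psi_q-p=(P-p)+3\epsilon^{-1}(P+Q)^2Q'\ge0 .$$

Since $P^2+(P+Q)^2\ge Q^2/2$, we also have

$$\psi_p=w\Big(q+\epsilon+3\epsilon^{-1}\big(P^2+(P+Q)^2\big)\Big)\ge w\Big(Q+\epsilon+\tfrac32\epsilon^{-1}Q^2\Big)\ge0 .$$

So (5.2) holds. Finally, $\psi(0,1)\le\epsilon^2$ and $-\psi(-1,0)\le3\epsilon^2$, so that $g\le8\epsilon^2$.

*Choice of $w$.* Let $\chi(p)=2\int_{-2}^p\omega_N$. This polynomial increases from $0$ to $2$ on $[-2,2]$, and $\chi(0)=1$. By (5.1),

$$1-\chi(p)\ge c\min(1,N|p|)\ \text{ on }[-2,0],\qquad\int_{-2}^0\chi\le C/N .$$

For an integer $\nu\ge1$, set

$$w=\chi\cdot\big(\mathsf U_{\nu-1}(\chi)/\nu\big)^4 .$$

For $0\le\chi\le1$, the second factor is at most $\min\{1,\nu^{-4}(1-\chi)^{-2}\}$. For $1\le\chi\le2$, it lies between $1$ and $e^{C\nu}$. Therefore

$$\int_{-2}^0w\le\int_0^{1/N}\min\big\{1,C(\nu^2Np)^{-2}\big\}\,dp+C\nu^{-4}\int_{-2}^0\chi\le\frac{C}{N\nu^2},$$

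and (5.3) holds with $\epsilon=C/(N\nu^2)$. The resulting certificate has degree at most $C_1N\nu$ and is bounded on $\mathcal D$ by $N\nu^2e^{C_2\nu}$, where $C_1,C_2\ge1$ are fixed.

Given $3\log d\le L\le d$ with $d$ large, take $\nu=\lfloor c_1L\rfloor$, where $c_1=\min\{1/C_1,1/(3C_2)\}$. Let $N$ be the largest odd integer with $C_1N\nu\le d$. Then the degree is at most $d$, the size is at most $d^2e^{L/3}\le e^L$, and $\epsilon\le C/(dL)$. Hence $G(d,L)\le C(dL)^{-2}$. Taking $L=d$ gives $G(d)\le Cd^{-4}$. □

### 5.2. An unconstrained problem

In the rest of the paper we assume the first hypothesis of Theorem 2.8. We begin with the penalty of [ASZ02, section 4.3], applied at both ends.

LEMMA 5.1. *There are smooth functions $\alpha,\beta$, with $\alpha=c_0$ on $N_0\cap B$ and $\beta=c_T$ on $N_T\cap B$, and a smooth modification of $X_i,X_i^0$ outside a neighborhood of $B$, with the following properties. The $X_i$ have compact support, all the data have bounded derivatives of every order, and every trajectory on $[0,T]$ satisfies*

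$$\alpha(\xi(0))+\beta(\xi(T))+\int_0^T\sum_iu_iX_i^0\,dt\ge J^* .\tag{5.4}$$

*Proof.* Set $\alpha_\rho=c_0+\mu_0\Phi_0+\rho|\Phi_0|^2$ and $\beta_\rho=c_T+\mu_T\Phi_T+\rho|\Phi_T|^2$. Let $J_\rho$ be the corresponding cost, with free end points. By (2.1), $\hat\xi$ is an extremal for $J_\rho$ with covector $\hat\lambda$.

Its second variation at the switching points is the one for $\rho=0$ plus $\rho$ times a nonnegative form, whose kernel is that of the linearized constraints. It is therefore positive definite for some $\rho_0$. By the theorem of [ASZ02], $J_{\rho_0}\ge J^*$ in a $C^0$ neighborhood of $\hat\xi$. In the same neighborhood, $J_\rho\ge J^*$ for all $\rho\ge\rho_0$.

We claim that, for large $\rho$, $J_\rho\ge J^*$ on all trajectories contained in the $1/\rho$-neighborhood $\mathcal O$ of $B$. Otherwise, take counterexamples with $\rho\to\infty$. Along a subsequence, the controls converge weakly and the trajectories converge uniformly. The limit satisfies the constraints of (P) and has cost at most $J^*$, so it is $\hat\xi$. This contradicts the preceding paragraph.

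Fix such a $\rho$, and cut off $X_i,X_i^0,\alpha_\rho,\beta_\rho$ outside $\mathcal O$. Add to each $X_i^0$ a large multiple of a smooth nonnegative function which vanishes near $B$ and equals $1$ outside a compact subset of $\mathcal O$. A trajectory not contained in $\mathcal O$ spends a time bounded from below in the set where this function equals $1$. So it also satisfies (5.4). □

### 5.3. A certificate with Lipschitz gradient

We regularize the value function by a convex envelope. The idea comes from [LL86, ALL97, KK01]; compare also [Ber07].

LEMMA 5.2. *There is an exact certificate which is of class $C^{1,1}$ and satisfies $F_i\ge0$ on a neighborhood of $\mathcal D$.*

*Proof.* We use the data of Lemma 5.1 and put $H(x,p)=\max_i\big(\langle p,X_i(x)\rangle-X_i^0(x)\big)$. Call a function $V$ a *subsolution* if

$$\theta\mapsto V(e^{\theta Y_i}y)+\int_0^\theta X_i^0(e^{\theta'Y_i}y)\,d\theta'$$

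is nondecreasing for all $i$ and $y$.

*Step 1: a semiconcave subsolution.* For $t\le T$, let $V(t,x)$ be the value function with final cost $\beta$. It is a subsolution, and $V(0,\cdot)\ge J^*-\alpha$ by (5.4). Rescaling $[t,T]$ to $[0,1]$ shows that $V$ is an infimum of functions with locally uniform $C^2$ bounds in $(t,x)$. Hence it is locally Lipschitz and locally semiconcave. Moreover,

$$V=\beta+(t-T)\eta+O\big((t-T)^2\big),\qquad\eta(x)=H(x,-d\beta(x)),$$

and $\eta$ is Lipschitz.

For $t=T+\theta>T$, define $V=\beta+\theta\eta_\theta+C\theta^2$, where $\eta_\theta$ is a mollification of $\eta$ at scale $\theta$. The first derivatives of $\theta\eta_\theta(x)$ have the form $\int\eta(x-\theta z)\varrho(z)\,dz$ with $\varrho\in C_c^\infty$. They are therefore Lipschitz in $(\theta,x)$, and

$$\partial_tV=\eta+O(\theta)+2C\theta,\qquad d_xV=d\beta+O(\theta),$$

with errors independent of $C$. For $C$ large, the extension is a subsolution. It is differentiable on $\{t=T\}$ and semiconcave on each side, so it is locally semiconcave on $\mathbb R^{1+n}$.

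For small $|t|$ we also have

$$V(t,x)\ge J^*-\alpha(x)+tH(x,d\alpha(x))-Ct^2 .\tag{5.5}$$

For $t>0$, this follows by going back to time $0$ along a field which attains the maximum in $H$. For $t<0$, it follows by dynamic programming on $[t,0]$.

The function $H(x,d\alpha(x))$ is Lipschitz. So (5.5) shows that, for each $x\in B$, there is a paraboloid which lies below $V$ and takes the value $J^*-\alpha(x)$ at $(0,x)$. This holds on any fixed compact set, with slope and curvature bounded uniformly in $x$.

*Step 2: expanding coordinates.* Use the new coordinates $y=(y^0,y')=e^{at}(1,x)$, which range over the half-space $y^0>0$. In these coordinates,

$$Y_i(y)=ay+\big(0,\,y^0X_i(y'/y^0)\big).$$

The second term is Lipschitz, with a constant independent of $a$. Fix $a$ so large that

$$\langle Y_i(\tilde y)-Y_i(y),\tilde y-y\rangle\ge|\tilde y-y|^2 .\tag{5.6}$$

Let $\mathcal C$ be a compact convex subset of the half-space which contains $\mathcal D$ in its interior. On $\mathcal C$, the function $V$ is semiconcave and has some Lipschitz constant $\Lambda>0$. The paraboloid property of Step 1 persists, with other constants.

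*Step 3: the envelope.* For large $M$, define

$$\phi(y)=\min\Big\{\sum_j\theta_j\big(V(y_j)+M|y_j-y|^2\big)\Big\},$$

the minimum being over all convex combinations $y=\sum_j\theta_jy_j$ of points of $\mathcal C$. Thus $\phi+M|\cdot|^2$ is the convex envelope of $V+M|\cdot|^2$, and

$$V-\Lambda^2/(4M)\le\phi\le V .$$

Fix $y$ in a compact neighborhood of $\mathcal D$ interior to $\mathcal C$, and take a minimizing combination with all $\theta_j>0$. A supporting hyperplane of the envelope gives a paraboloid

$$\pi(\tilde y)=\phi(y)+\langle p,\tilde y-y\rangle-M|\tilde y-y|^2,\qquad\pi\le\phi\le V,\qquad\pi(y_j)=V(y_j).$$

Testing $\pi\le V$ at distance $\Lambda/M$ from $y$ in the direction of $p$ gives $|p|\le3\Lambda$. The equalities $\pi(y_j)=V(y_j)$ then give $|y_j-y|\le4\Lambda/M$. So the $y_j$ stay away from $\partial\mathcal C$.

Translating all the $y_j$ by $\pm h$ and using the semiconcavity of $V$, we obtain

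$$\phi(y+h)+\phi(y-h)-2\phi(y)\le C|h|^2$$

for small $h$. Since $\phi$ is also semiconvex, it is $C^{1,1}$ near $\mathcal D$, and $\nabla\phi(y)=p$.

The paraboloid $\pi$ touches the subsolution $V$ from below at $y_j$. Following $Y_i$ backward from $y_j$ gives

$$\langle Y_i(y_j),\,p-2M(y_j-y)\rangle+X_i^0(y_j)\ge0 .$$

Average these inequalities with the weights $\theta_j$. The terms linear in $y_j-y$ cancel, and Taylor's formula with (5.6) gives

$$\langle Y_i(y),p\rangle+X_i^0(y)\ge(2M-C)\sum_j\theta_j|y_j-y|^2 ,$$

where $C$ is independent of $M$. Hence $F_i\ge0$ near $\mathcal D$ when $M$ is large.

Finally, $\phi\le V=\beta$ at $t=T$. For $M$ large, the paraboloids of Step 1 lie below $\phi$, so $\phi\ge J^*-\alpha$ on $\{0\}\times B$. Thus $\phi$ is an exact certificate. □

### 5.4. Proof of Theorem 2.8

Return to the original coordinates and take $\phi$ from Lemma 5.2. Cut off $\phi$ and the $X_i^0$ away from $\mathcal D$, so that $\phi$ is $C^{1,1}$ on $\mathbb R^{1+n}$ and all their supports lie in a cube $[-R,R]^{1+n}$ containing $\mathcal D$. Set

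$$\Omega(z)=\prod_{j=0}^nR^{-1}\omega_N(z_j/R),\qquad\phi_N=\Omega*\phi .$$

Then $\phi_N$ is a polynomial of degree at most $CN$. At points of $\mathcal D$, the convolution only involves $\Omega$ on $[-2R,2R]^{1+n}$. There $\Omega$ is an even probability density with second moment $O(N^{-2})$, by (5.1). Therefore, on $\mathcal D$,

$$|\phi_N-\phi|\le CN^{-2},\qquad|\Omega*X_i^0-X_i^0|\le CN^{-2}.$$

Furthermore,

$$Y_i\phi_N(y)-\Omega*(Y_i\phi)(y)=\int\Omega(z)\,\big\langle Y_i(y)-Y_i(y-z),\nabla\phi(y-z)\big\rangle\,dz=O(N^{-2}).$$

Indeed, the bracket equals $\langle DY_i(y)z,\nabla\phi(y)\rangle+O(|z|^2)$, and the first term is odd in $z$.

The function $F_i$ is bounded, and it is nonnegative on a fixed neighborhood of $\mathcal D$. By Chebyshev's inequality, $\Omega*F_i\ge-CN^{-2}$ on $\mathcal D$. Altogether,

$$Y_i\phi_N+X_i^0\ge-CN^{-2}\qquad\text{on }\mathcal D .$$

For $C$ large, $\phi_N+CN^{-2}(t-T-1)$ is therefore a polynomial certificate. Its gap is $O(N^{-2})$, and it is bounded on $\mathcal D$ uniformly in $N$. This proves $G(d,L_0)\le Cd^{-2}$ for large $d$. The remaining degrees are covered by the certificate $C(t-T-1)$.

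The last statement of the theorem follows from Theorem 2.6. □
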